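# PARETO EFFICIENT SOLUTIONS WITH OVERLAPPING FORBIDDEN REGIONS: ONE, THREE OR UNBOUNDEDLY MANY REGIONS AT A TIME

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Günther (2018) showed that a generalized-convex multi-objective problem with pairwise disjoint open convex forbidden regions splits into problems with one region each. We determine what remains of this principle when the regions overlap. A *reduction of order $k$* is a finite family of relaxations, each with at most $k$ open convex forbidden regions, whose feasible (weakly) Pareto efficient solutions are exactly those of the original problem. The family is chosen once for a whole class of objective functions. For explicitly quasi-convex objectives whose lower-level sets are polyhedra with normals in a fixed finite set, we construct a reduction of order one. The construction works for any finite family of open convex regions in any real topological linear space. For point-objective location problems in $\mathbb R^n$, with relaxations independent of the demand points, we find the best possible order for every norm. It is one for polyhedral norms. It is three for every other norm in the plane, for regions with finitely many corners. It is unbounded for every other norm in dimension at least three. For smooth norms, order one is possible only if the forbidden set is a disjoint union of open convex regions.

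**KEYWORDS:** Multi-objective optimization, Pareto efficiency, Overlapping forbidden regions, Location theory, Polyhedral norms.

**MSC:** 90C29, 90C26, 90B85, 52A21

## 1. INTRODUCTION

A multi-objective optimization problem asks for the joint minimization of functions $f_1,\dots,f_m:\mathcal V\to\mathbb R$ over a feasible set $X\subseteq\mathcal V$:

$$f(x)=(f_1(x),\dots,f_m(x))\to\min,\qquad x\in X .$$

A point $x\in X$ is *Pareto efficient* if no $y\in X$ satisfies $f(y)\ne f(x)$ and $f_i(y)\le f_i(x)$ for all $i$. It is *weakly Pareto efficient* if no $y\in X$ satisfies $f_i(y)<f_i(x)$ for all $i$. The corresponding sets are denoted by $\operatorname{Eff}(X\mid f)$ and $\operatorname{WEff}(X\mid f)$.

In location theory, these sets were studied for convex $X$ by Ndiaye and Michelot [13], and for planar sets with a convex decomposition by Carrizosa et al. [2]. Often, however, $X$ is given as the complement of open convex sets $U_1,\dots,U_l$ in which no facility may be placed (see Hamacher and Nickel [8]). For pairwise disjoint regions and componentwise explicitly quasi-convex $f$, Günther [6] proved

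$$\operatorname{Eff}(X\mid f)=X\cap\bigcup_{i=1}^l\operatorname{Eff}(\mathcal V\setminus U_i\mid f),\tag{1.1}$$

and the same formula for weak efficiency. The penalization approach of Günther and Tammer [7] then leads to finitely many unconstrained problems. For the Euclidean norm and disjoint balls, these are solved by results of Jourani, Michelot and Ndiaye [11].

Formula (1.1) fails for three overlapping discs [6, Ex. 5.1]. This is a serious restriction. Protection zones of neighbouring sites overlap, and in a model with several new facilities the forbidden regions in the product space always overlap. The conclusion of [6] also proposes to extend the method to polyhedral norms.

We show that these two issues are linked. We allow the subproblems in (1.1) to use new convex regions inside the forbidden set, at most $k$ in each subproblem. As in (1.1), there must be finitely many subproblems, and their feasible sets must not depend on the demand points. Theorem 5.1 gives the least $k$ that always suffices for point-objective location problems in $\mathbb R^n$:

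| Norm | Regions | Least $k$ |
|---|---|---|
| polyhedral | open convex | $1$ |
| not polyhedral, $n=2$ | open convex, finitely many corners | $3$ |
| not polyhedral, $n\ge3$ | open convex | no finite value |

The first line is a case of Theorem 4.1, which holds in every real topological linear space and gives the new regions by an explicit formula. The upper bound in the second line holds for all componentwise explicitly quasi-convex objectives. We also prove that disjointness is necessary for smooth norms if $k=1$, and that $l$ Euclidean balls in $\mathbb R^3$ can require $k=l$.

Complements of finite unions of convex sets were studied by Hillestad and Jacobsen [10] and by Keller and Perles [12]. Hildebrand and Göß [9] cut the space into polyhedral cells in which only one region matters, provided that the pairwise intersections of the boundaries lie in finitely many hyperplanes. Their subproblems, like those in [2], are restrictions, and their solutions need not be efficient for the original problem. We know of no earlier version of (1.1) for overlapping regions.

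Three ideas in our proofs come from elsewhere.

- Deducing coverage from an intersection pattern is a standard use of nerves; see de Silva and Ghrist [4].
- The covering by three convex sets in Section 4.2 adapts an argument of Eidenbenz and Widmayer [5] for closed polygons.
- Doubly ruled surfaces were used by Chazelle [3] to obstruct small convex decompositions.

The article is organized as follows. Section 2 collects notation and properties of level sets. Reductions are defined in Section 3 and constructed in Section 4. Section 5 contains the classification of norms and the further lower bounds. Some open questions are listed in Section 6.

## 2. PRELIMINARIES

Let $\mathcal V$ be a real topological linear space, and put $I_p=\{1,\dots,p\}$. Segments are written $[a,b]$, $[a,b[$ and $]a,b[$. For an open convex set $A$ we have $\operatorname{int}\operatorname{cl}A=A$ and

$$a\in A,\ a'\in\operatorname{cl}A\ \Longrightarrow\ [a,a'[\,\subseteq A.\tag{2.1}$$

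Its recession cone is $\operatorname{rec}A=\{v\mid A+tv\subseteq A\text{ for all }t\ge0\}$. An *open polyhedron* is an intersection of finitely many open half-spaces. A norm on $\mathbb R^n$ is *polyhedral* if its unit ball is a polytope, and *smooth* if it is differentiable outside the origin.

### 2.1. Generalized-convex and polyhedral functions

A function $h:\mathcal V\to\mathbb R$ is *explicitly quasi-convex* if $h(y)\le\max\{h(a),h(b)\}$ for all $y\in\,]a,b[$, with strict inequality whenever $h(a)\ne h(b)$. Every convex function has this property.

Let $C$ be a finite set of nonzero continuous linear functionals. We call $f=(f_1,\dots,f_m)$ *$C$-polyhedral* if every $f_i$ is explicitly quasi-convex and each nonempty set $\{f_i\le s\}$ is an intersection of half-spaces $\{c\le\beta\}$ with $c\in C$. The empty intersection $\mathcal V$ is allowed.

For example, each $f_i$ may be a maximum of finitely many affine functions with linear parts in $C$. For suitable $C$, this includes polyhedral gauges and their weighted sums and maxima, for one or several new facilities.

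Let $\widehat C$ be the set of all nonzero sums of subsets of $C$. For a nonempty finite set $F\subseteq\mathcal V$, put

$$P_F=\{y\in\mathcal V\mid c(y)\le\max\nolimits_F c\ \text{ for all }c\in\widehat C\}.$$

### 2.2. Multi-objective optimization

For $f:\mathcal V\to\mathbb R^m$, $m\ge1$, and $x\in\mathcal V$, define

$$S_<(x)=\{y\mid f_i(y)<f_i(x),\ i\in I_m\},\qquad S_\le(x)=\{y\mid f_i(y)\le f_i(x),\ i\in I_m\},$$

and $D(x)=\{y\in S_\le(x)\mid f(y)\neq f(x)\}$. For $x\in Y\subseteq\mathcal V$ we have

$$x\in\operatorname{WEff}(Y\mid f)\iff S_<(x)\cap Y=\emptyset,\qquad x\in\operatorname{Eff}(Y\mid f)\iff D(x)\cap Y=\emptyset.\tag{2.2}$$

**Lemma 2.1.** *Let $f$ be componentwise explicitly quasi-convex, and let $S$ be one of the sets $S_<(x)$ and $D(x)$.*

*1°. The set $S$ is convex.*

*2°. If $f$ is $C$-polyhedral, then $P_F\subseteq S$ for every nonempty finite set $F\subseteq S$.*

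**Proof:** 1°. Explicit quasi-convexity shows that $S_<(x)$ and $S_\le(x)$ are convex, and that

$$y'\in D(x),\ y''\in S_\le(x)\ \Longrightarrow\ [y',y''[\,\subseteq D(x).\tag{2.3}$$

Hence $D(x)$ is convex too.

2°. The set $\{f_i\le\max_Ff_i\}$ contains $F$, and therefore $P_F$. This settles the case $S=S_<(x)$ and gives $P_F\subseteq S_\le(x)$ when $F\subseteq D(x)$.

In the latter case, write $S_\le(x)=\{y\mid c(y)\le\beta_c,\ c\in C\}$ with $\beta_c\in\mathbb R\cup\{+\infty\}$. Let $y\in P_F$ and $J=\{c\in C\mid c(y)=\beta_c\}$. By the definition of $P_F$, some $y'\in F$ satisfies $\sum_{c\in J}c(y')\ge\sum_{c\in J}c(y)$. This forces $c(y')=\beta_c$ for all $c\in J$. Consequently, $y''=y+t(y-y')$ lies in $S_\le(x)$ for small $t>0$. Either $y=y'$ or (2.3) applies, so $y\in D(x)$. □

## 3. REDUCTION APPROACH IN MULTI-OBJECTIVE OPTIMIZATION

Our standing assumption is the following:

$$U_1,\dots,U_l\subseteq\mathcal V\text{ are nonempty, open and convex},\qquad U=\bigcup_{i\in I_l}U_i,\qquad X=\mathcal V\setminus U\ne\emptyset.\tag{3.1}$$

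This is assumption (4.1) of [6], with $U_i=\operatorname{int}D_i$.

**Definition 3.1.** Let $\mathcal F$ be a class of objective functions. A *reduction of order $k$* of $X$ for $\mathcal F$ is a finite family of sets $Y_1,\dots,Y_N\supseteq X$, each the complement of a union of at most $k$ open convex sets, such that for all $f\in\mathcal F$

$$\operatorname{WEff}(X\mid f)=X\cap\bigcup_{j\in I_N}\operatorname{WEff}(Y_j\mid f),\tag{3.2}$$

$$\operatorname{Eff}(X\mid f)=X\cap\bigcup_{j\in I_N}\operatorname{Eff}(Y_j\mid f).\tag{3.3}$$

The finitely many open convex sets that define the $Y_j$ are called *derived regions*. They are subsets of $U$.

**Lemma 3.1.** *Let $\mathcal E$ be a finite nonempty family of open convex subsets of $U$. Suppose that, whenever $f\in\mathcal F$, $x\in X$ and $S\in\{S_<(x),D(x)\}$ satisfy $S\subseteq U$, every finite subset of $S$ is covered by at most $k$ members of $\mathcal E$. Then the complements of the unions of $k$ members of $\mathcal E$, repetitions allowed, form a reduction of order $k$ for $\mathcal F$.*

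**Proof:** Call these complements $Y_1,\dots,Y_N$. The inclusions "$\supseteq$" follow from $X\subseteq Y_j$.

Conversely, let $x$ be (weakly) efficient in $X$. By (2.2), the corresponding set $S$ lies in $U$. If $S$ met every $Y_j$, one point from each $S\cap Y_j$ would give a finite subset violating the hypothesis. So $S$ misses some $Y_j$, and (2.2) applies again. □

Problems with one region can be turned into unconstrained problems. For a nonempty open convex set $E\ne\mathcal V$, choose $d\in E$ and put

$$\phi_E(y)=-\inf\{\lambda>0\mid y-d\in\lambda(E-d)\}.$$

The next statement is the case $l=1$ of [6, Cor. 4.1 (5°)], which rests on [7].

**Proposition 3.1.** ([6]) *Let $f$ be componentwise explicitly quasi-convex, and let $Y=\mathcal V\setminus E$. Then*

$$\operatorname{Eff}(Y\mid f)=[Y\cap\operatorname{Eff}(\mathcal V\mid f)]\cup[\operatorname{bd}E\cap\operatorname{Eff}(\mathcal V\mid(f,\phi_E))].$$

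*If $f$ is also componentwise upper semi-continuous along line segments, the same formula holds for $\operatorname{WEff}$.*

## 4. MULTI-OBJECTIVE PROBLEMS WITH OVERLAPPING FORBIDDEN REGIONS

### 4.1. Problems with polyhedral objective functions ($k=1$)

We first show that the property of covering the whole space passes from one family of convex sets to another.

**Lemma 4.1.** *Let $A_1,\dots,A_p$ and $B_1,\dots,B_p$ be nonempty open convex subsets of $\mathcal V$ with $\operatorname{rec}A_i\subseteq\operatorname{rec}B_i$ for all $i$. Suppose that, for every $I\subseteq I_p$,*

$$\bigcap_{i\in I}A_i\ne\emptyset\ \Longrightarrow\ \bigcap_{i\in I}B_i\ne\emptyset .$$

*If the sets $A_i$ cover $\mathcal V$, then so do the sets $B_i$.*

**Proof:** Fix $w\in\mathcal V$. For each nonempty $I$ with $A_I:=\bigcap_{i\in I}A_i\neq\emptyset$, choose $z_I\in\bigcap_{i\in I}B_i$. Let $W$ be the linear span of $w$ and all $z_I$. Identify $W$ with $\mathbb R^d$, equipped with the maximum norm $|\cdot|$. Put $R_I=W\cap\bigcap_{i\in I}\operatorname{rec}A_i$.

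Suppose that $y_\nu\in A_I\cap W$, $|y_\nu|\to\infty$ and $y_\nu/|y_\nu|\to v$. For $i\in I$, $a\in A_i$ and $t\ge0$, the point $a+2tv$ is the limit of the points $a+2t(y_\nu-a)/|y_\nu|$, which eventually lie in $A_i$. By (2.1), $a+tv\in A_i$. Thus $v\in R_I$. By compactness of the unit sphere of $W$, there is therefore a constant $M$ such that

$$\operatorname{dist}(y,z_I+R_I)\le |y|/4+M\qquad\text{for all }I\text{ and all }y\in A_I\cap W.$$

Let $Z=[-\rho,\rho]^d$ with $\rho>\max\{4M,2|w|\}$. For $y\in Z$ put $I(y)=\{i\mid y\in A_i\}$, and choose

$$\psi(y)\in z_{I(y)}+R_{I(y)}\quad\text{with}\quad|\psi(y)-y|\le\rho/2 .$$

By the assumption on the recession cones, $y\in A_i$ implies $\psi(y)\in B_i$.

Triangulate $Z$ so finely that each simplex lies in some $A_i$. Let $\varphi:Z\to W$ agree with $\psi$ at the vertices and be affine on each simplex. A simplex contained in $A_i$ is mapped into $B_i$, so $\varphi(Z)\subseteq\bigcup_iB_i$. Moreover, $|\varphi(y)-y|\le\rho/2$ on $Z$.

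The continuous map $y\mapsto y-\varphi(y)+w$ thus sends $Z$ into itself. By Brouwer's theorem it has a fixed point $y$, and $w=\varphi(y)\in\bigcup_iB_i$. □

Let $c_1,\dots,c_r$ be nonzero continuous linear functionals. For $I\subseteq I_l$ and $J\subseteq I_r$, put

$$U_I=\bigcap_{i\in I}U_i,\qquad K_J=\{v\in\mathcal V\mid c_j(v)<0,\ j\in J\},$$

where $U_\emptyset=K_\emptyset=\mathcal V$. For $b\in\mathbb R^r$, define

$$P(b)=\{y\mid c_j(y)\le b_j,\ j\in I_r\},$$

$$T(b)=\{(I,J)\mid\text{some }z\in U_I\text{ satisfies }c_j(z)>b_j\text{ for all }j\in J\},$$

$$E(b)=\bigcap_{(I,J)\in T(b)}(U_I+K_J).\tag{4.1}$$

**Lemma 4.2.** *Let (3.1) hold. The sets $E(b)$ are open and convex, and at most $2^{2^{l+r}}$ of them are distinct. If $P(b)\subseteq U$, then*

$$P(b)\subseteq E(b)\subseteq U.$$

**Proof:** The first statement is clear from (4.1). Write $c(y)=(c_1(y),\dots,c_r(y))$. A point $y$ lies in $U_I+K_J$ if and only if $(I,J)\in T(c(y))$. Hence

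$$y\in E(b)\iff T(b)\subseteq T(c(y)).\tag{4.2}$$

The right-hand side holds if $c(y)\le b$. This proves $P(b)\subseteq E(b)$.

Now let $P(b)\subseteq U$ and $y\in E(b)$. The regions $U_i$ and the half-spaces $\{c_j>b_j\}$ cover $\mathcal V$. Compare this family with the one formed by the regions $U_i$ and the half-spaces $\{c_j>c_j(y)\}$. Corresponding members have equal recession cones, and (4.2) is the intersection hypothesis of Lemma 4.1. So the second family covers $\mathcal V$. The point $y$ lies in none of its half-spaces, and therefore $y\in U$. □

**Theorem 4.1.** *Let (3.1) hold, let $C$ be a finite set of nonzero continuous linear functionals, and let $r=\operatorname{card}\widehat C$. There are $N\le l+2^{2^{l+r}}$ nonempty open convex sets $E_1,\dots,E_N$ with union $U$ such that the following holds for every $C$-polyhedral $f$, with any number of components.*

*1°. We have*

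$$\operatorname{Eff}(X\mid f)=X\cap\bigcup_{j\in I_N}\operatorname{Eff}(\mathcal V\setminus E_j\mid f),$$

*and the same formula holds for $\operatorname{WEff}$. Thus $X$ has a reduction of order one for the class of $C$-polyhedral functions.*

*2°. We have*

$$\operatorname{Eff}(X\mid f)=[X\cap\operatorname{Eff}(\mathcal V\mid f)]\cup\bigcup_{j\in I_N}\big[X\cap\operatorname{bd}E_j\cap\operatorname{Eff}(\mathcal V\mid(f,\phi_{E_j}))\big].$$

*If $f$ is componentwise upper semi-continuous along line segments, the same formula holds for $\operatorname{WEff}$.*

**Proof:** Write $\widehat C=\{c_1,\dots,c_r\}$. Take for the $E_j$ the regions $U_i$ and all nonempty sets $E(b)$ with $P(b)\subseteq U$.

Let $S\subseteq U$ be as in Lemma 3.1, and let $F\subseteq S$ be finite and nonempty. By Lemma 2.1 (2°), $P_F$ is a set of the form $P(b)$ contained in $U$. By Lemma 4.2, $F$ lies in one $E_j$. Lemma 3.1 now gives 1°, and 2° follows from Proposition 3.1. □

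**Remark 4.1.** The bound on $N$ depends neither on the dimension nor on the shapes of the regions. For simple shapes it can be improved.

Fix $\mathcal V=\mathbb R^n$ and $C$, and let the regions be balls of a fixed Euclidean or polyhedral norm. By Helly's theorem, $T(b)$ is determined by the $O(l^{n+1})$ pairs with $\operatorname{card}I+\operatorname{card}J\le n+1$. Each of these gives a semi-algebraic condition of bounded complexity on $b$. Since $s$ polynomials of bounded degree in $r$ variables have $O(s^r)$ sign patterns [1, Ch. 7], we get $N=O(l^{(n+1)r})$, which is polynomial in $l$.

### 4.2. Problems in the plane ($k=3$)

In this subsection $\mathcal V=\mathbb R^2$. A point $x\in X$ is a *corner* if it lies on the boundaries of two regions and these boundaries do not coincide in any neighbourhood of $x$. Families of discs, polygons or other semi-algebraic regions have finitely many corners, because any two of their boundaries meet in finitely many points and arcs.

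The next proof follows an idea of Eidenbenz and Widmayer [5]: supporting lines are turned to finitely many directions, and the resulting caps are sorted into three classes. We give all details, since we need open and possibly unbounded sets.

**Lemma 4.3.** *For every finite set $Q\subseteq\mathbb R^2$ there is a finite family $\mathcal G$ of open convex sets disjoint from $Q$ such that every compact convex set $S$ disjoint from $Q$ is covered by at most three members of $\mathcal G$.*

**Proof:** We may assume that $Q$ and $S$ are nonempty. Distances in this proof are Euclidean. Let $\Theta$ consist of the four coordinate directions and both unit normals of every line through two points of $Q$. Let $\mathcal G$ consist of those intersections of half-planes $\{y\mid\langle n,y-q\rangle>0\}$, with $n\in\Theta$ and $q\in Q$, that miss $Q$.

*Step 1: a polygon around $S$.* As long as $Q\cap H_1\cap\dots\cap H_{i-1}$ is nonempty, choose in it a point $q_i$ nearest to $S$. Let $s_i\in S$ be nearest to $q_i$, and put

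$$d_i=|s_i-q_i|,\qquad n_i=(s_i-q_i)/d_i,\qquad H_i=\{y\mid\langle n_i,y-q_i\rangle>0\}.$$

Then $\langle n_i,s-q_i\rangle\ge d_i$ for all $s\in S$. After finitely many steps, say $p$, we obtain a set $P=H_1\cap\dots\cap H_p$ that contains $S$ and misses $Q$.

We claim that $q_j\in H_i$ for all $j\ne i$. For $j>i$ this holds by construction. For $j<i$ we have $d_j\le d_i$, so

$$\langle n_i,q_j-q_i\rangle\ge d_i-d_j\langle n_i,n_j\rangle\ge0 .$$

If the left-hand side were zero, then $n_i=n_j$, contradicting $q_i\in H_j$. This proves the claim.

*Step 2: turning the sides.* Let $n_i^+$ and $n_i^-$ be the first elements of $\Theta$ reached from $n_i$ counterclockwise and clockwise, respectively. Both equal $n_i$ if $n_i\in\Theta$. Put $H_i^\pm=\{y\mid\langle n_i^\pm,y-q_i\rangle>0\}$.

The vector $n_i$ is a nonnegative combination of $n_i^+$ and $n_i^-$. For $q\in Q\setminus\{q_i\}$, the function $n\mapsto\langle n,q-q_i\rangle$ has no zero strictly between $n_i^-$ and $n_i^+$. Consequently,

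$$H_i\subseteq H_i^+\cup H_i^-,\qquad Q\cap H_i^\pm\subseteq H_i,\qquad Q\cap H_i\subseteq\operatorname{cl}H_i^\pm .\tag{4.3}$$

By the second inclusion, $G^\sigma=\bigcap_iH_i^{\sigma_i}$ belongs to $\mathcal G$ for every $\sigma\in\{+,-\}^p$.

Choose polar coordinates at $q_i$ in which $H_i$ has angles $]0,\pi[$ and $H_i^+$ has angles $]\theta,\pi+\theta[$. Points of $H_i\setminus H_i^+$ have angle at most $\theta$. By (4.3), each $q_j$ with $j\ne i$ has angle in $[\theta,\pi[$. Together with the symmetric argument, this gives:

(∗) For $j\ne i$, the set $P\setminus H_i^+$ lies on or to the right of the directed line $q_iq_j$, and $P\setminus H_i^-$ lies on or to the left of it.

*Step 3: three sets $G^\sigma$ cover $P$.* For $p=1$, use (4.3).

Let $p=2$. By (∗), the points of $P$ strictly to the right of $q_1q_2$ lie in $G^{(-,+)}$, and those strictly to the left lie in $G^{(+,-)}$. The remaining points form $]q_1,q_2[$. For each $i$, this segment lies entirely in $H_i^+$ or entirely in $H_i^-$, so a third set covers it.

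Let $p\ge3$. By Step 1, the points $q_i$ are the vertices of a convex polygon $K$ with $\operatorname{int}K\subseteq P$. Renumber them counterclockwise, with indices modulo $p$. Let $\Delta_i$ be the set of points of $P$ on or to the right of the line $q_iq_{i+1}$.

The set $P$ meets this line exactly in $]q_i,q_{i+1}[$. Hence the ray from a fixed interior point of $K$ through a point of $\Delta_i$ leaves $K$ through that open edge. The caps $\Delta_i$ are therefore pairwise disjoint. By (∗),

$$P\setminus H_i^+\subseteq \Delta_i,\qquad P\setminus H_{i+1}^-\subseteq \Delta_i .$$

Thus a point of $P$ outside all caps lies in every $G^\sigma$, and $\Delta_i\subseteq G^\sigma$ as soon as $\sigma_i=-$ and $\sigma_{i+1}=+$.

Colour the caps with three colours so that consecutive caps have different colours. The sign conditions of the caps of one colour are compatible, so one set $G^\sigma$ serves for each colour. □

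The following variant of the classical Tietze–Nakajima argument takes care of curved boundaries.

**Lemma 4.4.** *If an open convex set $G$ contains no corner, then every connected component of $U\cap G$ is convex.*

**Proof:** Connected open sets are polygonally connected. So it suffices to show that $[a,b]\cup[b,c]\subseteq U\cap G$ implies $[a,c]\subseteq U$.

Suppose not. Then $a,b,c$ are not collinear. Moving $c$ towards $b$, we may assume that the triangle $abc$ meets $X$, but only in $]a,c[$. Let $x$ be the point of $X\cap[a,c]$ nearest to $a$.

Since $x$ is not a corner, all regions that meet a small open disc $B$ around $x$ have the same boundary in $B$. The convex sets $U_i\cap B$ are then pairwise equal or disjoint. Hence each connected subset of $U\cap B$ lies in a single region.

Apply this to the union of $]a,x[\,\cap B$ and the open half-disc of $B$ inside the triangle. We obtain a region $U_i$ that contains a point of $]a,x[$ and whose closure contains a point of $]x,c[$. By (2.1), $x\in U_i$, a contradiction. □

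**Theorem 4.2.** *Let (3.1) hold in $\mathbb R^2$, and suppose that there are finitely many corners. Then $X$ has a reduction of order three for the class of all componentwise explicitly quasi-convex functions.*

**Proof:** Apply Lemma 4.3 to the set $Q$ of corners. Let $\mathcal E$ consist of the components of the sets $U\cap G$, $G\in\mathcal G$. Each $U\cap G$ has at most $l$ components, and these are open and, by Lemma 4.4, convex.

Let $S\subseteq U$ be as in Lemma 3.1, and let $F\subseteq S$ be finite. By Lemma 2.1 (1°), $\operatorname{conv}F\subseteq U$. So three members of $\mathcal G$ cover $\operatorname{conv}F$. For each such member $G$, the convex set $G\cap\operatorname{conv}F$ lies in one component of $U\cap G$. Lemma 3.1 completes the proof. □

The assumption on the corners cannot be omitted.

**Example 4.1.** Fix $k\ge1$ and put $\varepsilon=1/(100k)$. Let $\lambda_\nu(s)=s^2-(s-\nu)^2$ for $\nu\in\mathbb Z$, and $\tau_i(s)=\varepsilon^2i^2-2\varepsilon is$ for $0\le i\le k$. For $\sigma:2\mathbb Z\to\{0,\dots,k\}$, let $h_\sigma$ be the maximum of the affine functions

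$$\lambda_\nu(s)\quad(\nu\text{ odd}),\qquad\lambda_\nu(s)+\tau_{\sigma(\nu)}(s-\nu)\quad(\nu\text{ even}).$$

The term of an even $\nu$ is the largest one for $|s-\nu|\le1/4$, and it is exceeded by an adjacent odd term for $|s-\nu|\ge1$. So, on $[\nu-1,\nu+1]$, the function $h_\sigma$ depends only on $\sigma(\nu)$. Take as regions the strict epigraphs of the $k+1$ functions $h_\sigma$ with constant $\sigma$. Then the strict epigraph of every $h_\sigma$ lies in $U$.

For even $\nu$ and $|s-\nu|\le1/4$, the set $X$ is the hypograph of a concave function with $k+1$ linear pieces. Choose points $p_{\nu,i}$ slightly above its graph at $s=\nu+\varepsilon i$, such that the segment between any two of them meets $X$.

If $Y_1,\dots,Y_N$ were a reduction of order $k$, each $Y_j$ would contain some $p_{2j,i_j}$. Choose $\sigma$ with $\sigma(2j)=i_j$ for all $j$. The convex function $f(s,t)=h_\sigma(s)-t$ attains its minimum $0$ on $X$ at $(1,1)$, but it takes a negative value on every $Y_j$. This contradicts (3.2).

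## 5. APPLICATION TO POINT-OBJECTIVE LOCATION PROBLEMS

Let $\|\cdot\|$ be a norm on $\mathcal V=\mathbb R^n$, $n\ge2$. For demand points $a^1,\dots,a^m$, the point-objective location problem reads

$$g(x)=(\|x-a^1\|,\dots,\|x-a^m\|)\to\min,\qquad x\in X .$$

Let $\mathcal L$ be the class of all such functions $g$ for the given norm. The set $S_<(x)$ is the intersection of the open balls with centres $a^i$ whose boundaries pass through $x$. The main theorem of this article is the following.

**Theorem 5.1.**

*1°. If the norm is polyhedral, then every $X$ as in (3.1) has a reduction of order one for $\mathcal L$.*

*2°. Let $n=2$, and suppose that the norm is not polyhedral. Then every $X$ as in (3.1) with finitely many corners has a reduction of order three for $\mathcal L$. There is a finite family of open polyhedra for which no reduction of order two exists.*

*3°. Let $n\ge3$, and suppose that the norm is not polyhedral. Then, for every $k$, there is a finite family of open polyhedra for which no reduction of order $k$ for $\mathcal L$ exists.*

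*The negative statements remain true if only (3.2) is required, and only for problems with at most $2n-1$ demand points.*

The proof needs two lemmata. Let $\mathcal N$ be the set of derivatives of the norm at its points of differentiability. Each $u\in\mathcal N$ is a linear functional of dual norm one, and $\mathcal N=-\mathcal N$. Since points of differentiability are dense, $\|y\|=\sup_{u\in\mathcal N}u(y)$. In particular, $\mathcal N$ spans the dual space, and it is infinite unless the norm is polyhedral.

**Lemma 5.1.**

*1°. Let $u\in\mathcal N$, $o\in\mathbb R^n$ and $H=\{y\mid u(y-o)<0\}$. Every finite subset of $H$ lies in an open ball $B\subseteq H$ with $o\in\operatorname{bd}B$.*

*2°. Let $u_1,\dots,u_{n-1},w\in\mathcal N$ and $v\in\mathbb R^n$ satisfy $u_i(v)=0$ for all $i$ and $w(v)<0$. For all $x\in\mathbb R^n$ and $\varepsilon>0$, there are $2n-1$ demand points such that*

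$$]x,x+v]\subseteq S_<(x)\subseteq\{y\mid w(y-x)<0,\ |u_i(y-x)|<\varepsilon\text{ for }i\in I_{n-1}\}.$$

**Proof:** 1°. Let $u$ be the derivative at the unit vector $p$. For each $y$, the quantity $\|tp+y-o\|-t$ is at least $u(y-o)$ and tends to $u(y-o)$ as $t\to\infty$. Take the ball with centre $o-tp$ and radius $t$, for large $t$.

2°. It suffices to find, inside each of the $2n-1$ half-spaces on the right, an open ball that contains $x+v$ and has $x$ on its boundary. The centres of these balls are the demand points. For the half-space given by $w$, use 1°.

For $u=\pm u_i$, assertion 1° gives an open ball $B\subseteq\{y\mid u(y-x)<\varepsilon\}$ that contains $x$ and $x+v$. Choose $\tau>0$ with $x-\tau v\in\operatorname{bd}B$. The ball $B+\tau v$ lies in the same half-space and has $x$ on its boundary. It contains $x+v$, because $x+(1-\tau)v\in\,]x-\tau v,x+v[\,\subseteq B$. □

**Lemma 5.2.** *Suppose that the norm is not polyhedral. Then there are linear coordinates $y_1,\dots,y_n$ and distinct numbers $\alpha_\nu\in[-1,1]\setminus\{0\}$ with $\alpha_\nu\to0$ such that $-y_1\in\mathcal N$ and each line $\mathbb R\cdot(1,\alpha_\nu,0,\dots,0)$ is the common kernel of $n-1$ elements of $\mathcal N$.*

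**Proof:** Choose a basis $u_1,\dots,u_n\in\mathcal N$ of the dual space, and write $u=\sum_i\xi_iu_i$ for $u\in\mathcal N$. If each ratio $\xi_i/\xi_j$, where defined, took only finitely many values, then $\mathcal N$ would be finite. So we may assume that $\xi_{n-1}/\xi_n$ takes infinitely many values.

Let $\Pi$ be the two-dimensional common kernel of $u_1,\dots,u_{n-2}$. There are infinitely many lines of the form $\Pi\cap\ker u$ with $u\in\mathcal N$. A sequence of distinct such lines converges to a line $\mathbb Re_1\subseteq\Pi$.

Choose $w\in\mathcal N$ with $w(e_1)\ne0$, and scale $e_1$ so that $w(e_1)=-1$. Choose a basis $e_2,\dots,e_n$ of $\ker w$ with $e_2\in\Pi$. After finitely many lines are discarded, the coordinates with respect to $e_1,\dots,e_n$ have the required properties. □

**Proof of Theorem 5.1:** A polyhedral norm has the form $\max_{c\in C}c$ with $C$ finite. Every $g\in\mathcal L$ is then $C$-polyhedral, so 1° follows from Theorem 4.1. The upper bound in 2° is Theorem 4.2.

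For the negative statements we use the coordinates of Lemma 5.2 and feasible sets

$$X=\{y\mid y_1\le0\}\cup K,$$

where $K\subseteq\{y_1>0\}$ is a finite union of points or closed segments. Such an $X$ is a finite union of closed polyhedra, so its complement is a finite union of open polyhedra. Suppose that sets $Y_j$ as in Definition 3.1 satisfy (3.2) for all problems with at most $2n-1$ demand points.

Let $L$ be a line with direction $(1,\alpha_\nu,0,\dots,0)$ that misses $K$, and let $x$ be its point with $y_1=0$. Apply Lemma 5.1 (2°) with $w=-y_1$ and $v=(k+1)(1,\alpha_\nu,0,\dots,0)$. Since $K$ is compact, $S_<(x)$ misses $X$ for small $\varepsilon$. Thus $x$ is weakly efficient in $X$, and hence in some $Y_j$. By (2.2),

$$L\cap\{0<y_1\le k+1\}\ \text{ is covered by at most }k\text{ derived regions.}\tag{5.1}$$

Consider the $k+1$ points of $L$ with $y_1=\frac12,\frac32,\dots,k+\frac12$. Two of them lie in the same derived region. By convexity, so do two consecutive ones.

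*Case 1: $n=2$ and $k=2$.* Take $K=\{(1,0),(2,0)\}$ and the lines $y_2=\alpha_\nu(y_1-\frac32)$. There are only finitely many derived regions. So one of them, say $E$, contains $(\frac32,0)$ together with infinitely many of the points $(\frac12,-\alpha_\nu)$, or together with infinitely many of the points $(\frac52,\alpha_\nu)$. Then $\operatorname{cl}E$ contains $(\frac12,0)$ or $(\frac52,0)$. By (2.1), $E$ meets $K$, a contradiction.

*Case 2: $n\ge3$.* We work in the subspace $W$ of the first three coordinates. Take

$$K=\{(i,i\tau,\tau)\mid i\in I_k,\ |\tau|\le1\},\qquad L_{\nu,\delta}=\{(t,\alpha_\nu t+\delta,\alpha_\nu)\mid t\in\mathbb R\}.$$

For $\delta>0$ the line $L_{\nu,\delta}$ misses $K$. For fixed $\nu$, let $\delta\to0$ along a sequence for which the derived region and the pair of consecutive points stay the same. We obtain a derived region $E$ and an index $i\in I_k$ such that $\operatorname{cl}(E\cap W)$ contains the segment

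$$\Sigma_\nu=\{(t,\alpha_\nu t,\alpha_\nu)\mid|t-i|\le\tfrac12\}.$$

The same pair $(E,i)$ occurs for two different indices $\nu$ and $\mu$. The segments $\Sigma_\nu$ and $\Sigma_\mu$ are skew, so their convex hull is a tetrahedron. Its centroid is interior to $\operatorname{cl}(E\cap W)$ relative to $W$, and therefore lies in $E$. But this centroid is $(i,i\tau,\tau)$ with $\tau=(\alpha_\nu+\alpha_\mu)/2$, which belongs to $K$. This contradiction completes the proof. □

For smooth norms we can say exactly which feasible sets admit order one. They are the ones already covered by (1.1).

**Theorem 5.2.** *Let the norm be smooth, and let (3.1) hold. Then $X$ has a reduction of order one for $\mathcal L$ if and only if every connected component of $U$ is convex.*

**Proof:** If the components are convex, apply Lemmata 2.1 and 3.1 to the family of components.

Conversely, let $E_1,\dots,E_N$ be the nonempty derived regions of a reduction of order one. Put $\rho(a)=\operatorname{dist}(a,X)$ and

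$$\rho_j(a)=\inf\{\beta-u(a)\mid \|u\|_*=1,\ E_j\subseteq\{u<\beta\}\}.$$

Each $\rho_j$ is concave. Separating $E_j$ from a point of $X$ nearest to $a$ shows that $\rho_j\le\rho$. For $a\in U$, apply (3.2) to the single demand point $a$. It shows that the open ball with centre $a$ and radius $\rho(a)$ lies in some $E_j$. For this $j$ we have $\rho_j(a)=\rho(a)$.

We claim that

$$[a,b]\subseteq U\ \Longrightarrow\ \rho\ge\min\{\rho(a),\rho(b)\}\text{ on }[a,b].\tag{5.2}$$

Put $a_t=(1-t)a+tb$, $h(t)=\rho(a_t)$ and $h_j(t)=\rho_j(a_t)$ for $t\in[0,1]$. If (5.2) fails, then for all small $|s|$ the function $h(t)-st$ attains its minimum at some $t_s\in\,]0,1[$.

At $t_s$, the function $h$ is touched from below by an affine function of slope $s$. It is touched from above by the differentiable function $t\mapsto\|a_t-x\|$, where $x\in X$ is nearest to $a_{t_s}$. Hence $h$ is differentiable at $t_s$, with $h'(t_s)=s$.

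Choose $j=j(s)$ with $h_j(t_s)=h(t_s)$. Since $h_j$ is concave and $h_j\le h$, we obtain

$$h_j(t)\le h(t_s)+s(t-t_s)\qquad\text{for all }t\in[0,1].$$

Two different values $s$ and $s'$ have the same index $j$. Taking $t=t_{s'}$ shows that $t_{s'}$ also minimizes $h(t)-st$. Thus $s'=h'(t_{s'})=s$, a contradiction. This proves (5.2).

Now let $[a,b]\cup[b,c]\subseteq U$. The set of $z\in[b,c]$ with $[a,z]\subseteq U$ contains $b$ and is relatively open. By (5.2), $\rho$ has a common positive lower bound on these segments, so the set is also closed. Hence $[a,c]\subseteq U$, and the components of $U$ are convex. □

In the Euclidean setting of [6, Sec. 5], overlapping balls may admit no reduction at all in the number of regions.

**Theorem 5.3.** *Consider $\mathbb R^3$ with the Euclidean norm. For every $l\ge2$ there are $l$ open balls whose complement has no reduction of order $l-1$ for $\mathcal L$. This remains true if only (3.2) is required, and only for four demand points.*

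**Proof:** Let $q(y)=y_1^2+y_2^2-y_3^2-1$, and put

$$U_i=\{y\mid q(y)+2(y_3-i+1)(y_3-i)<0\},\qquad i\in I_l .$$

This is the ball with centre $(0,0,2i-1)$ and squared radius $2i^2-2i+2$. Every point with $q<0$ and $0\le y_3\le l$ lies in $U$. The circles $\Gamma_j=\{q=0,\ y_3=j\}$, $j\in\mathbb Z$, lie in $X$.

Let $R_\theta$ be the rotation by the angle $\theta$ about the third axis. For $0\le\delta<1/l$, put $r_{\theta,\delta}(t)=R_\theta(1-\delta t,t,t)$.

Fix $\theta$ and $\delta>0$, and let $x=r_{\theta,\delta}(0)$ and $x'=r_{\theta,\delta}(l)$. Then

$$x\in\Gamma_0\cap\operatorname{bd}U_1,\qquad r_{\theta,\delta}(1)\in U_1,\qquad ]x,x']\subseteq U.$$

Let $B$ be the open ball with diameter $[x,x']$. Let $\Lambda$ be an open cone with three facets and apex $x$ that contains $x'$. If $\Lambda$ is narrow enough, then $\Lambda\cap B\subseteq U$. Indeed, the part between $x$ and $r_{\theta,\delta}(1)$ lies in $U_1$ by (2.1), and the rest is close to a compact segment in $U$.

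By Lemma 5.1 (1°), each of the three half-spaces defining $\Lambda$ contains a ball through $x$ with $x'$ in its interior. Take the centres of these balls and of $B$ as demand points. Then $]x,x'[\,\subseteq S_<(x)\subseteq U$.

Suppose that a reduction of order $l-1$ exists. By (3.2), two consecutive points among $r_{\theta,\delta}(i-\frac12)$, $i\in I_l$, lie in one derived region. Let $\delta\to0$ as in the proof of Theorem 5.1. We find a derived region $E$ and an integer $j$ such that $\operatorname{cl}E$ contains

$$\Sigma_\theta=r_{\theta,0}([j-\tfrac12,j+\tfrac12])$$

for infinitely many $\theta\in[0,1]$. Choose two such angles $\theta\ne\theta'$ very close to each other.

The segments $\Sigma_\theta$ and $\Sigma_{\theta'}$ lie on lines of the same ruling of the hyperboloid $\{q=0\}$, so they are skew. The line $t\mapsto R_\vartheta(1,-t,t)$ of the other ruling meets $r_{\theta,0}$ at the height $t$ with $2\arctan t=\vartheta-\theta$. Take

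$$\vartheta=(\theta+\theta')/2+2\arctan j.$$

This line meets $\Sigma_\theta$ and $\Sigma_{\theta'}$ in relative interior points, one above and one below height $j$. Its point at height $j$ belongs to $\Gamma_j$ and is interior to the tetrahedron $\operatorname{conv}(\Sigma_\theta\cup\Sigma_{\theta'})$. So this point lies in $E\cap X$, a contradiction. □

These obstructions concern exact solutions only. For $\varepsilon>0$, let $\operatorname{WEff}_\varepsilon(Y\mid g)$ be the set of $x\in Y$ such that no $y\in Y$ satisfies $(1+\varepsilon)g_i(y)<g_i(x)$ for all $i$.

**Corollary 5.1.** *Let (3.1) hold in $\mathbb R^n$, with any norm, and let $\varepsilon>0$. There are open convex sets $E_1,\dots,E_N\subseteq U$, with $N$ bounded in terms of $l$, $\varepsilon$ and the norm, such that for all $g\in\mathcal L$*

$$\operatorname{WEff}(X\mid g)\subseteq X\cap\bigcup_{j\in I_N}\operatorname{WEff}_\varepsilon(\mathbb R^n\setminus E_j\mid g)\subseteq\operatorname{WEff}_\varepsilon(X\mid g).$$

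**Proof:** Choose a polyhedral norm $\eta=\max_{c\in C}c$ with $\|\cdot\|\le\eta\le(1+\varepsilon)\|\cdot\|$, and take the sets $E_j$ constructed in Theorem 4.1. The second inclusion is clear.

Let $x\in\operatorname{WEff}(X\mid g)$. The set $S=\{y\mid\eta(y-a^i)<g_i(x),\ i\in I_m\}$ lies in $U$, and it contains $P_F$ for each nonempty finite $F\subseteq S$. By Lemma 4.2, each such $F$ lies in some $E_j$. As in the proof of Lemma 3.1, $S$ itself then lies in one $E_j$. Every $y$ with $(1+\varepsilon)g_i(y)<g_i(x)$ for all $i$ belongs to $S$, which gives the first inclusion. □

## 6. CONCLUSION

We have determined how far the decomposition (1.1) extends to overlapping forbidden regions. For polyhedral objective functions, disjointness can be dropped in every real topological linear space once the finitely many regions (4.1) are added. In particular, the polyhedral location problem proposed at the end of [6] reduces to finitely many unconstrained problems with at most one repulsive term each, however the balls overlap. For every other norm on $\mathbb R^n$, the best order is three in the plane, given finitely many corners, and there is no bound in higher dimensions.

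Several questions remain. The lower bounds of Section 5 use the requirement that one family of subproblems serves all demand sets. We do not know the best order in dimension at least three when the family may depend on the demand points. We have also not tried to minimize the number of subproblems, and we have not treated strictly Pareto efficient solutions.
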